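# A Logarithmic–Linear Dichotomy for Finding Representatives in Alphabet Abstraction Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract** Alphabet abstraction refinement learns the input classes of a black-box system along with its states. It spends linearly many membership queries on a counterexample of length $m$, where classical learning needs about $\log m$. In this paper we study when this can be improved. We fix a finite-state system whose transition monoid has at least three elements, is known to the learner, and is generated by the symbols already known. Each query returns a single output. Selecting one representative per class among $m$ unknown symbols then takes either $\Theta(\log m)$ or $\Theta(m)$ queries in the worst case, and an explicit algebraic condition decides which. If the monoid is a group in which some element still lacks a representative, the same dichotomy holds for the total number of queries needed to learn with test-defined abstractions. The cost is logarithmic exactly when the group has a unique minimal normal subgroup and this subgroup is non-abelian. The upper bounds are deterministic, and the lower bounds hold for randomized learners.

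## 1 Introduction

Active automata learning [3] builds a model of a system from tests. Realistic systems have far too many inputs to treat one by one, so inputs are grouped into classes. Howar, Steffen and Merten [12] showed how to learn this grouping together with the model. Their *alphabet abstraction refinement* (AAR) keeps a concrete representative for each class. It splits a class when a counterexample contains a symbol that behaves differently from its representative. For $n$ states, $k$ classes and counterexamples of length at most $m$, they give the bound $O(kn^2+m(n+k))$ on the number of queries.

In classical learning, the binary search of Rivest and Schapire [22] replaces the factor $m$ by $\log m$. The same search would work for AAR if the class of a symbol came for free. A black-box abstraction, however, is defined by tests on the system. Merely rewriting half of a counterexample into representatives costs at least one query per symbol. We count these queries, and ask whether a learner can find a new symbol without testing the symbols individually.

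In this paper we show that the answer depends on the algebra of the system. We consider the stage of learning at which the states are known and the known symbols generate the transition monoid $M$, where $|M|\ge3$. Queries return one output, not a trace. We identify a class of monoids, called *prime*, and prove the following.

- Selecting representatives among $m$ symbols takes $\Theta(\log m)$ queries if $M$ is prime, and $\Theta(m)$ queries for every other $M$ (Theorem 1).
- If $M$ is prime, learning can be completed with $O(k(n\log n+\log m))$ queries. If $M$ is a group with an element not yet represented, the optimal number of membership and equivalence queries is $\Theta(\log m)$ in the prime case and $\Theta(m)$ otherwise (Theorem 2).

Thus the factor $m$ is unavoidable already for a counter modulo three, while it drops to $\log m$ for almost every permutation automaton. A prime system can be made to classify its own inputs: one query, in which the unknown symbols occur repeatedly, answers any yes/no question about them.

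*Related Work:* The lower bounds for classical learning [5,18] are stated in terms of states and alphabet size, and counterexample analysis is logarithmic there [16,22]. Lower bounds for symbolic automata [10,14] concern the learning of explicit guards. A state-local variant of AAR is given in [15]. We know of no published sublinear treatment of counterexamples for test-defined abstractions, and of no classification of the systems that admit one.

Algebraic classifications are known for other query and communication problems on regular languages [1,2,24]. The closest in form is [11], where an unknown expression over a monoid is learned by choosing assignments. Here the assignment is unknown and the learner chooses expressions. Our upper bound uses the commutator constructions of Maurer and Rhodes [19] and Barrington [6]. The groups we call prime correspond to the domains of [7], and the relation $\approx$ below is the generalized group mapping congruence of the minimal ideal [21]. Deriving query lower bounds from set disjointness is an established method [8].

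*Outline:* Section 2 fixes the model and introduces prime monoids. Section 3 proves the upper and lower bounds. Section 4 follows one counterexample through a small system, and Section 5 concludes.

## 2 Alphabet Abstraction and Transition Monoids

**Definition 1.** *A* system *is a function $\mathit{Sys}:\Sigma_C^*\to\Omega$ computed by a deterministic automaton with finitely many states, each carrying an output. The concrete alphabet $\Sigma_C$ is countable. The* type *$h(w)$ of a word $w$ is the map that $w$ induces on the states of the minimal automaton. The types, composed from left to right, form the* transition monoid *$M$.*

This covers acceptors, and also Mealy machines observed through their last output, as in the witnesses of [12]. If the minimal automaton has $n$ states, then $|M|\le n^n$. We have $\mathit{Sys}(w)=f(h(w))$ for a map $f:M\to\Omega$, and minimality gives

$$\text{for all } s\ne t \text{ in } M \text{ there are } u,v\in M \text{ with } f(usv)\neq f(utv). \tag{1}$$

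Two symbols are therefore interchangeable in all contexts exactly when they have the same type. The coarsest determinism preserving abstraction of [12], starting from a single class, is the partition of $\Sigma_C$ by type.

**Definition 2.** *A* base *is a system over a finite alphabet $\Gamma$, with transition monoid $M$. An* extension *of the base adds further symbols, each with an arbitrary type in $M$.*

The learner knows the base, but not the types of the added symbols. Bounds in terms of $m$ or $\ell$ alone have constants that depend on the base. Logarithms are binary.

### 2.1 A Sketch of Alphabet Abstraction Refinement

A *membership query* returns $\mathit{Sys}(w)$ for a word $w$ of the learner's choice. A *test* consists of a concrete word with holes and an output. A symbol passes the test if filling all holes with it produces that output. A *hypothesis* consists of

- a finite binary tree of tests, whose leaves are the abstract symbols, and which sends each concrete symbol $c$ to a leaf $\alpha(c)$,
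- a representative $\gamma(a)\in\Sigma_C$ for each leaf $a$, with $\alpha(\gamma(a))=a$, and
- a finite deterministic automaton over the abstract symbols.

The hypothesis predicts the output for $w$ by running its automaton on $\alpha(w)$. Symbols of equal type reach the same leaf, so there are at most $|M|$ leaves. In [12] each test has one hole and comes from a *witness* $(p,c|c',d)$ with $\mathit{Sys}(pcd)\ne\mathit{Sys}(pc'd)$. Our lower bounds also allow several holes, arbitrarily large hypothesis automata, and rebuilding the tree at any time.

In an *equivalence query* the learner submits a hypothesis. An *$m$-bounded teacher* returns a mispredicted word of length at most $m$ if there is one, and accepts otherwise. Malformed hypotheses are refused. The teacher's work is free, and every query of the learner is counted.

We study two costs. Each is the least worst-case number of queries of a randomized algorithm that succeeds with probability at least $2/3$ on every extension of the base.

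- The *screening cost* $S(m)$ counts the membership queries needed to select, from $m$ given symbols, exactly one symbol of each type that occurs among them.
- The *learning cost* $L(m)$ counts the membership and equivalence queries needed to have a hypothesis accepted, whichever $m$-bounded teacher answers.

Screening produces a system of representatives for the symbols of a counterexample, of a log, or of a whole finite alphabet.

### 2.2 Prime Monoids

We use the following standard facts [13,21]. A finite monoid $M$ has a unique minimal ideal $I$, and $I$ contains an idempotent $e$, which we fix. The set $G=eMe$ is a group with identity $e$. By Rees' theorem, $I$ is isomorphic to a set of triples $J\times G\times\Lambda$ with a product of the form

$$(i,g,\lambda)(j,g',\mu)=(i,\;g\,p_{\lambda j}\,g',\;\mu),\qquad p_{\lambda j}\in G.$$

Each set $\{i\}\times G\times\{\lambda\}$ is a group, and $eMe$ is one of them. For $s,t\in M$ we write

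$$s\approx t \quad\Longleftrightarrow\quad eusve=eutve \ \text{ for all } u,v\in M.$$

**Definition 3 (Prime).** *A group is* prime *if it is nontrivial and no two nontrivial normal subgroups, equal or not, commute elementwise. The monoid $M$ is* prime *if $G$ is prime and $\approx$ is equality.*

Intuitively, the second condition says that every difference between two symbols can be recorded in $G$. The first says that $G$ can compute with what has been recorded.

If $M$ is a group, then $G=M$ and $\approx$ is equality. Distinct minimal normal subgroups commute. A finite group is therefore prime exactly when it has a unique minimal normal subgroup and this subgroup is non-abelian.

The groups $A_n$ and $S_n$ are prime for $n\ge5$. No solvable group is prime. If some word resets all states to one state, then $I$ consists of constant maps, so $G$ is trivial and $M$ is not prime. Theorems 1 and 2 thus have the following consequences.

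**Corollary 1 (Screening).** *Let $|M|\ge3$. If the base has a reset word, or if all subgroups of $M$ are solvable, then $S(m)=\Theta(m)$.*

**Corollary 2 (Learning).** *Let $M$ be a group with $|M|\geq 3$ and $h(\Gamma)\ne M$. If $M$ is solvable, then $L(m)=\Theta(m)$. If $M$ is $A_n$ or $S_n$ with $n\ge5$, then $L(m)=\Theta(\log m)$.*

The second case is the typical one among permutation automata: two uniformly random permutations of $n$ states generate $A_n$ or $S_n$ with probability tending to one [9].

## 3 The Cost of Refinement

A *term* is a word over variables and constants from $M$. Replace each constant by a word over $\Gamma$ of that type, and each variable by a concrete symbol. The result is a concrete word whose type is the value of the term.

An *evaluation* of a word returns its type. One evaluation answers a membership query. Conversely, an evaluation can be carried out with $|M|-1$ membership queries, because by (1) one query rules out at least one of any two candidate types.

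We begin with the upper bound.

**Lemma 1.** *Let $M$ be prime and let $\varphi$ be any predicate on $M^\ell$. For given symbols $c_1,\dots,c_\ell$, one membership query decides $\varphi(h(c_1),\dots,h(c_\ell))$. If $\varphi$ says that some $c_i$ has its type in a given set $T\subseteq M$, the query has length polynomial in $\ell$.*

*Proof:* Let $N$ be a minimal nontrivial normal subgroup of $G$. For any nontrivial normal subgroup $V$, the commutator subgroup $[V,N]$ is nontrivial, normal, and contained in $V\cap N$. Hence $[V,N]=N\subseteq V$. In particular, $[N,N]=N$.

We use terms that begin and end with $e$, so their values lie in $G$. Such terms can be multiplied, conjugated by constants from $G$, and inverted by taking the power $|G|-1$.

Fix $t\in M$. For nonempty $X\subseteq M\setminus\{t\}$ let

$$V_X=\{P(t)\;:\;P \text{ is such a term in one variable, and } P(s)=e \text{ for all } s\in X\}.$$

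This is a normal subgroup of $G$. We claim that it is nontrivial.

For $X=\{s\}$, choose $u,v$ with $eusve\ne eutve$ and take $P(x)=(euxve)(eusve)^{-1}$. Now suppose that $V_X$ and $V_Y$ are nontrivial. As $G$ is prime, there are terms $P$ for $X$ and $P'$ for $Y$ whose values at $t$ do not commute. The commutator $P^{-1}P'^{-1}PP'$ equals $e$ on $X\cup Y$ but not at $t$. The claim follows by induction.

Thus $V_{M\setminus\{t\}}\supseteq N$. Multiplying over $t\in T$, we obtain for every $T\subseteq M$ and $g\in N$ a term $P_{T,g}$ with

$$P_{T,g}(x)=g \ \text{ for } x\in T,\qquad P_{T,g}(x)=e \ \text{ for } x\notin T. \tag{2}$$

Call a predicate *realizable* if for every $g\in N$ some term $P_g$ has value $g$ where the predicate holds, and value $e$ elsewhere. By (2), the predicates $x_i\in T$ are realizable. Negation is realized by $g\,P_{g^{-1}}$.

For conjunction, let the terms $P_g$ and $P'_g$ realize two predicates. For $a,b\in N$, the term

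$$P_{a^{-1}}\,P'_{b^{-1}}\,P_a\,P'_b$$

has value $a^{-1}b^{-1}ab$ where both hold, and value $e$ elsewhere. Every $g\in N$ is a product of such commutators, so the conjunction is realizable. Since $M^\ell$ is finite, every predicate is realizable.

Finally, pick $g\in N\setminus\{e\}$ and, by (1), elements $u,v$ with $f(ugv)\ne f(uev)$. The query $u\,P_g(c_1,\dots,c_\ell)\,v$ decides $\varphi$. Each connective increases the maximal term length by at most a constant factor. A disjunction of $\ell$ predicates has a formula of depth $O(\log\ell)$, which gives the length bound. □

All our lower bounds go through the following problem.

**Definition 4 (Search).** *Let $t\in M$. A* $t$-search *is a randomized algorithm that uses evaluations. It is given symbols $c_1,\dots,c_\ell$ with unknown types $z_1,\dots,z_\ell$, at most one of which is $t$. It* succeeds *when it evaluates a single symbol $c_i$ and obtains $t$. It must succeed with probability at least $2/3$ whenever $t$ occurs.*

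**Lemma 2.** *If $|M|\ge2$, every $t$-search needs $\Omega(\log\ell)$ evaluations.*

*Proof:* Place $t$ at a uniformly random position and a fixed $s\neq t$ everywhere else. Fix the random choices of the search, and let it stop upon success. With $q$ evaluations it has at most $|M|^q$ runs, and each run succeeds for at most one position. Hence $|M|^q\ge2\ell/3$. □

The next lemma uses the lower bound for *unique disjointness* [17,20]. Alice holds $x\in\{0,1\}^\ell$, Bob holds $y\in\{0,1\}^\ell$, and at most one index $i$ has $x_i=y_i=1$. Deciding whether there is such an index, with shared randomness and error at most $1/3$, requires $\Omega(\ell)$ bits of communication.

**Lemma 3.** *Every $t$-search needs $\Omega(\ell)$ evaluations*

*(a) for every $t\in G$, if $|G|\ge3$ and $G$ is not prime;*

*(b) for some $t\in I$, if $|G|=2$ and $I\ne G$.*

*Proof:* In both cases we define $z_i$ from $(x_i,y_i)$ such that $z_i=t$ exactly when $x_i=y_i=1$. We then show that the players can evaluate any word with $O(1)$ bits. Simulating the search, and answering yes if it succeeds, solves unique disjointness. Words containing no $c_i$ need no communication.

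(a) Let $A$ and $B$ be nontrivial normal subgroups of $G$ that commute elementwise. We can choose $a\in A\setminus\{e\}$ and $b\in B\setminus\{e\}$ with $ab\ne e$, unless $A=B$ has order two. In that case $A$ is central, and the choice becomes possible after replacing $B$ by $G$. Put

$$z_i=a^{x_i}b^{y_i}(ab)^{-1}t.$$

Since $ab\notin\{e,a,b\}$, we have $z_i=t$ exactly when $x_i=y_i=1$.

The type of a word has the form $u_0z_{i_1}u_1\cdots z_{i_r}u_r$ with known $u_j\in M$. As $z_i=ez_ie$, each inner $u_j$ can be replaced by $eu_je\in G$. Absorbing the factors $(ab)^{-1}t$ into the constants, it suffices to compute

$$Z=\prod_{j=1}^r a^{x_{i_j}}b^{y_{i_j}}g_j$$

for known $g_j\in G$. Let $w_j=g_1\cdots g_{j-1}$, with $w_1=e$. Conjugates of $a$ lie in $A$ and conjugates of $b$ lie in $B$, so

$$Z=\Big(\prod_{j=1}^r w_j\,a^{x_{i_j}}\,w_j^{-1}\Big)\Big(\prod_{j=1}^r w_j\,b^{y_{i_j}}\,w_j^{-1}\Big)\,g_1\cdots g_r .$$

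Alice announces the first product and Bob the second.

(b) Let $\sigma:I\to I$ flip the group coordinate in the Rees representation. As $G$ is abelian, $\sigma(s)s'=\sigma(ss')=s\,\sigma(s')$ for all $s,s'\in I$.

This extends to factors $u\in M$. Let $s^\circ$ be the identity of the group that contains $s$ and $\sigma(s)$. Then $s^\circ u\in I$, and

$$\sigma(s)u=\sigma(s)(s^\circ u)=\sigma(ss^\circ u)=\sigma(su).$$

Symmetrically, $u\,\sigma(s)=\sigma(us)$.

Put $s_0=e$ and choose $s_1\in I\setminus G$. The four elements $s_0,\sigma(s_0),s_1,\sigma(s_1)$ are distinct. Let $z_i=\sigma^{x_i}(s_{y_i})$ and $t=\sigma(s_1)$. To evaluate a word, Bob announces the type it would have for $x=0$. Alice announces the parity of the number of occurrences of symbols $c_i$ with $x_i=1$. The true type is Bob's value, flipped by $\sigma$ if this parity is odd. □

It remains to treat monoids in which $\approx$ is not equality. Here $G$ may well be prime, so queries may be very powerful. The obstacle is that some differences are visible only near the two ends of a query.

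**Lemma 4.** *If $s\approx t$, $s\ne t$ and $t\ne e$, then every $t$-search needs $\Omega(\ell)$ evaluations.*

*Proof:* Choose $R\subseteq\{1,\dots,\ell\}$ uniformly at random. Let $z^R$ have type $s$ at the positions in $R$ and type $e$ elsewhere, so that $t$ does not occur. With probability $1-o(1)$ we have $|R|\ge\ell/3$. Choose $j\in R$ uniformly, and obtain $z^{R,j}$ by changing position $j$ to $t$. It suffices to show that, for a small constant $\epsilon>0$, every deterministic algorithm with $q\le\epsilon\ell$ evaluations succeeds on $z^{R,j}$ with probability at most $1/4+o(1)$.

Run the algorithm on $z^R$. For each evaluated word, list the indices of its symbols $c_i$ in order of first appearance, once from the left and once from the right. In each list, call the longest initial segment contained in $R$ *exposed*. Let $E\subseteq R$ be the set of all indices exposed during the run.

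Suppose that $j\notin E$. In every evaluated word, each occurrence of $c_j$ then lies between two symbols with indices outside $R$, and these have type $e$. As $s\approx t$, changing the occurrences of $c_j$ from $s$ to $t$ one at a time never changes the type of the word. By induction, the runs on $z^R$ and $z^{R,j}$ coincide, so the algorithm does not succeed.

We now bound $|E|$. The at most $|M|^q$ sequences of answers determine the at most $2q$ lists. Given the lists, $E$ is determined by the number of newly exposed indices in each of them, since these are the first indices of the list not exposed before. These numbers sum to at most $\ell$. Thus $E$ belongs to a family of at most $|M|^q\binom{\ell+2q}{2q}$ sets that does not depend on $R$. A fixed set $F$ is contained in $R$ with probability $2^{-|F|}$, so

$$\Pr\big[\,|E|>\ell/12\,\big]\;\le\;|M|^q\binom{\ell+2q}{2q}\,2^{-\ell/12}.$$

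This is $o(1)$ if $\epsilon$ is small enough in terms of $|M|$. When $|E|\le\ell/12$ and $|R|\ge\ell/3$, the probability that $j\in E$ is at most $1/4$. □

Together these lemmas classify all finite monoids with at least three elements.

**Theorem 1 (Dichotomy for Screening).** *For every base with $|M|\ge3$, we have $S(m)=\Theta(\log m)$ if $M$ is prime, and $S(m)=\Theta(m)$ otherwise. Both upper bounds are attained deterministically.*

*Proof:* Evaluating every symbol takes $O(m)$ queries. If $M$ is prime, Lemma 1 decides with one query whether a given type occurs in a sublist. A binary search for each type then takes at most $|M|(1+\lceil\log m\rceil)$ queries in total.

A screening algorithm yields a $t$-search for every $t$, by evaluating the at most $|M|$ selected symbols. Lemma 2 gives $S(m)=\Omega(\log m)$.

Now let $M$ not be prime. If $\approx$ relates two distinct elements, one of them differs from $e$, and Lemma 4 applies. Otherwise $\approx$ is equality, so $G$ is nontrivial and not prime. If $|G|\ge3$, Lemma 3(a) applies.

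If $|G|=2$, Lemma 3(b) applies once we know that $I\ne G$. Suppose that $I=G$. Then $eu=eue$ and $ve=eve$ for all $u,v\in M$, so $s\approx ese$ for all $s\in M$. As $\approx$ is equality, this gives $M=G$, contradicting $|M|\ge3$. □

A learner has two advantages over a screening algorithm. It knows that its symbols form a counterexample, and it can ask for further counterexamples to hypotheses of its own design. For groups, the search problem remains embedded in its task.

**Lemma 5.** *Let $M$ be a group and $t\in M\setminus h(\Gamma)$. Let $D$ be such that every element of $M$ is the type of a word over $\Gamma$ of length at most $D$. A learner that uses $q\geq 1$ queries against $(\ell+2D)$-bounded teachers yields a $t$-search on $\ell$ symbols with $O(q)$ evaluations.*

*Proof:* Put $m=\ell+2D$. Enlarge $\Gamma$ to $\Gamma^+$ by adding a symbol $\hat g$ of type $g$ for each $g\ne t$. Consider the extension over $\Gamma^+\cup\{c_1,\dots,c_\ell\}$, where $z_j=t$ for exactly one $j$. Let

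$$Z=z_1\cdots z_\ell,\qquad U=z_1\cdots z_{j-1}.$$

We define a teacher. If $c_j$ is a representative of the submitted hypothesis, the teacher answers in any legal way. Otherwise let $t'\ne t$ be the type of $\gamma(\alpha(c_j))$, and proceed as follows.

1. If the hypothesis mispredicts a word over $\Gamma^+$ of length at most $m$, return the first such word in a fixed order.
2. Otherwise let $Z'=Ut't^{-1}U^{-1}Z$. This is the product $Z$ with $z_j$ replaced by $t'$, and $Z'\ne Z$. By (1) there are words $p,d$ over $\Gamma$, each of length at most $D$, with $f(h(p)Zh(d))\ne f(h(p)Z'h(d))$. Return $p\,c_1\cdots c_\ell\,d$ for the first such pair.

The word in step 2 is a counterexample. Since $\alpha$ depends only on types, it has the same abstraction as

$$p\;\hat z_1\cdots\hat z_{j-1}\;\widehat{t'}\;\hat z_{j+1}\cdots\hat z_\ell\;d.$$

The hypothesis is correct on this word, as step 1 did not apply. It therefore predicts $f(h(p)Z'h(d))$, while the system outputs $f(h(p)Zh(d))$. So the teacher is $m$-bounded, and it accepts only if $c_j$ is a representative.

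The search simulates the learner and this teacher. It obtains $Z$ with one evaluation, and answers each membership query with one evaluation. A submitted tree with more than $|M|$ leaves is malformed and is refused at once.

For any other hypothesis, the search evaluates all representatives, and succeeds if one has type $t$. If none does, it evaluates each test for each $g\in M$, filling the holes with a word over $\Gamma$ of type $g$. This takes at most $|M|^2+|M|$ evaluations in total. It determines $\alpha$ on all types, whether the hypothesis is well formed, and $t'$.

The only other quantity the teacher uses is $U$, which stays the same throughout the run. The search therefore performs one simulation for each of the $|M|$ possible values of $U$. It abandons a simulation after $q$ queries, or when the learner has no next move. With the correct value the simulation is exact, and it succeeds with probability at least $2/3$. The bound of $O(q)$ evaluations holds on all inputs, including those in which $t$ does not occur. □

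**Theorem 2 (Complexity of Learning).**

*(a) Let $M$ be prime, and let the symbols of the extension have $k$ distinct types outside $h(\Gamma)$. A deterministic learner that knows the base needs at most $k+1$ equivalence queries and*

$$k\,\big(\lceil\log m\rceil+\lceil\log|M|\rceil\big)=O\big(k(\log m+n\log n)\big)$$

*membership queries, where the implied constant is absolute. Its hypotheses use only one-hole tests.*

*(b) Let $M$ be a group with $|M|\ge3$ and $h(\Gamma)\ne M$. Then $L(m)=\Theta(\log m)$ if $M$ is prime, and $L(m)=\Theta(m)$ otherwise.*

*Proof:* (a) The learner keeps a set $K$ of types, initially $h(\Gamma)$, with one representative each. It also keeps a tree of one-hole tests in which every leaf receives exactly one type from $K$. By (1), such tests can be read off the base without queries. The hypothesis automaton has the states of the base, and each abstract symbol acts like its representative.

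This hypothesis is correct on all words whose symbols have types in $K$. Every counterexample therefore contains a symbol whose type is outside $K$. By Lemma 1, binary search locates such a symbol with $\lceil\log m\rceil$ queries. Again by Lemma 1, its type is determined bit by bit with $\lceil\log|M|\rceil$ queries. The learner adds this type to $K$ and splits the corresponding leaf. This happens at most $k$ times.

(b) In the prime case, the upper bound follows from (a) and $k\le|M|$. In any case, the same learner can evaluate every symbol of each counterexample, which takes $O(m)$ queries overall. For the lower bounds, choose $t\notin h(\Gamma)$ and apply Lemma 5 with $\ell=m-2D$. Lemma 2 gives $\Omega(\log m)$, and Lemma 3(a) gives $\Omega(m)$ if $M$ is not prime. □

With a perfect equivalence oracle, the learner in (a) ends with the partition by type. Indeed, a symbol with its type outside $K$ would yield a counterexample by (1). The optimality guarantee of [12] is thus retained.

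The deterministic learner asks queries of length polynomial in $m$. Random subproducts [4] reduce the total length to linear. Take $T=M\setminus K$ and $g\ne e$ in (2), and evaluate $\prod_{i\in X}P_{T,g}(c_i)$ for a uniformly random set $X$ of positions. Toggling the position of one new symbol changes the value, so it differs from $e$ with probability at least $1/2$. Once it does, the product over one of the two halves of $X$ also differs from $e$, and we continue with that half. In expectation this takes $O(\log m)$ queries of total length $O(m)$. The constants depend on $M$ and can be very large, so we make no claim of practical efficiency.

Our results take the worst case over all types in $M$. One may ask for a finer classification in which unknown symbols range over a prescribed subset of $M$. Such a classification would have to determine a long-studied quantity from communication complexity. Let $R_3(m)$ be the randomized complexity of deciding whether three subsets of $\{1,\dots,m\}$ share an element, when player $j$ sees all sets but the $j$-th. The best bounds we know of are $\Omega(\sqrt m)$ [23] and $O(m)$.

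**Proposition 1.** *There are a base with 125 states, a set $T$ of eight types, and a type $t\in T$ with the following property. Deciding with error at most $1/3$ whether $t$ occurs among $m$ symbols with types in $T$ takes $\Theta(R_3(m))$ membership queries.*

*Proof:* Let $M=A_5^3$ act on $\{1,\dots,5\}^3$, with a single accepting state. The action is transitive, so this automaton is minimal. Fix an injection $\iota:\{0,1\}^2\to A_5$, and put

$$\tau(x_1,x_2,x_3)=\big(\iota(x_2,x_3),\ \iota(x_1,x_3),\ \iota(x_1,x_2)\big).$$

Let $T$ be the image of $\tau$, and let $t=\tau(1,1,1)$. Sequences in $T^m$ correspond to triples of sets, and $t$ marks a common element. Player $j$ sees exactly the $j$-th components of the types.

The players simulate a query by each announcing one component of its type. Conversely, each bit sent by player $j$ is a predicate of the $j$-th components, given the shared randomness and the earlier bits. Take a term realizing this predicate over $A_5$, as in the proof of Lemma 1, and lift its constants to $M$. One evaluation, and hence $O(1)$ membership queries, reveals the bit. □

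## 4 An example run

Fig. 1 describes two systems. The first has only the inputs `step(d)` and is a counter modulo three. The second also has the input `swap` and two more states. The learner does not know how the increment depends on the data value `d`.

```
int pos = 1;                 // accept iff pos == 1

step(d):                     // inc(d) is 0, 1 or 2
    if (pos <= 3)
        pos = 1 + (pos - 1 + inc(d)) % 3;

swap:                        // second system only
    if (pos <= 2)      pos = pos + 3;
    else if (pos >= 4) pos = pos - 3;
```

**Figure 1.** A counter, without and with an additional input

Let $r=(1\,2\,3)$ denote a known step with increment 1, and let $s=(1\,4)(2\,5)$ denote `swap`. Assume that a step with increment 0 is also known. The abstraction sorts steps by whether they are accepted on their own, so it confuses increment 2 with increment 1. In every counterexample consisting of steps, the number of steps with increment 2 is therefore not divisible by three.

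For the first system, $M$ is cyclic of order three. By Theorem 2(b), every learner needs $\Omega(m)$ queries in the worst case. The hard counterexamples hide the new symbol among steps with increments $x_i+y_i$.

For the second system, $r$ and $s$ generate $A_5$, and the same counterexamples become easy. Consider the term

$$W(x)=xx\cdot s\,r\,xx\,s\cdot x\cdot s\,x\,rr\,s,$$

which for $x\in\{1,r,r^2\}$ is the commutator of $x$ and $sxr^{-1}s$. Direct calculation gives

$$W(1)=W(r)=1,\qquad W(r^2)=(2\,3\,4).$$

The query $r\,W(c_i)\cdots W(c_j)\,rr$ is thus accepted exactly when the number of steps with increment 2 among $c_i,\dots,c_j$ is divisible by three.

Let the counterexample $c_1\cdots c_8$ have increments $1,0,1,1,0,2,1,0$. The system accepts it and the hypothesis rejects it. Fig. 2 shows the search.

| query | answer | remaining candidates |
|---|---|---|
| $r\,W(c_1)W(c_2)W(c_3)W(c_4)\,rr$ | accept | $c_5,\dots,c_8$ |
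| $r\,W(c_5)W(c_6)\,rr$ | reject | $c_5,c_6$ |
| $r\,W(c_5)\,rr$ | accept | $c_6$ |

**Figure 2.** Locating the new symbol

After three queries the learner has the witness $(\varepsilon,\,c_6|r,\,r)$. It has not classified any of the other seven symbols. The input `swap`, which makes this possible, does not occur in the counterexample at all.

## 5 Conclusion

We have determined when representatives can be found with sublinearly many queries, assuming single-output queries and a known base whose transition monoid has at least three elements. The cost is logarithmic for prime monoids and linear for all others. For groups with an element not yet represented, the same condition governs the cost of completing the learning process. The linear dependence on counterexample length in alphabet abstraction refinement is therefore optimal for modular counters and can be improved exponentially for almost all permutation automata.

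We have not classified the learning cost for monoids that are neither prime nor groups. There it can be lower than the screening cost. Consider a system that outputs the maximum of the levels $0,1,2$ of its inputs, with levels 1 and 2 known. Screening is linear by Corollary 1. Yet if the abstraction merges level 0 with level 1, every counterexample consists of new symbols only. A classification for these systems must also account for where a counterexample can hide a symbol, and we leave it open.
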